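\documentclass[12pt,a4paper]{article}

\usepackage[round]{natbib}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Id}{\mathrm{Id}}

\title{Second order efficient estimation of a multivariate distribution function with unknown support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
Boundary kernels let a kernel distribution function estimator keep its advantage over the empirical distribution function when the support is a known interval (C.~Tenreiro, 2015, arXiv:1501.04206). We determine the largest advantage in mean integrated squared error that any estimator can guarantee, in every dimension and for supports of arbitrary shape. Over local Sobolev classes of order $m$ it is asymptotic to $\Gamma n^{-(2m+2)/(2m+1)}$, where $\Gamma$ is given explicitly by the spectra of covariance operators attached to the sections of the support. A single estimator, which is a proper distribution function, attains this bound without knowing the support or the smoothness. In dimension two or more, no local boundary correction of the classical kernel estimator attains it.

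\bigskip
\noindent {\sc Keywords:} Distribution function estimation; boundary kernels; unknown support; second order minimax risk; matrix shrinkage.

\bigskip
\noindent AMS 2020 {\sc subject classifications:} 62G05, 62G20, 62C20
\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent observations with density $f$ and distribution function $F$ on the cube $Q=[0,1]^d$, and let $F_n$ be their empirical distribution function. The classical alternative to $F_n$, which for $d=1$ goes back to \citet{Nad} among others, is
\begin{equation}\label{classical}
\bar F_{nh}(y)=\frac1n\sum_{i=1}^n \bar K\Big(\frac{y-X_i}{h}\Big),\qquad \bar K(u)=\int_{v\le u}K(v)\,dv,
\end{equation}
where $K$ is a kernel, $h$ is a bandwidth, and inequalities between vectors are read coordinatewise. Since $F_n$ is efficient to first order, the merit of an estimator $\tilde F$ is measured by its \emph{gain} in mean integrated squared error,
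$$\G_n(\tilde F;f)=\E\|F_n-F\|^2-\E\|\tilde F-F\|^2,$$
where $\|\cdot\|$ is the norm of $L^2(Q)$. For a smooth $F$ and a second order kernel, the gain of (\ref{classical}) at the best bandwidth has order $n^{-4/3}$. See \citet{Jon} for $d=1$, and \citet{JinS} and \citet{LiuY} for multivariate expansions.

This order is lost when $d=1$ and $f$ jumps at an endpoint of its support $[a,b]$. \citet{Ten13} restored it by using boundary kernels near $a$ and $b$, and showed that the resulting estimate can be a proper distribution function. \citet{Ten15} enlarged the class of admissible boundary kernels. He found that none of the three kernels he compared is always the best, and that the treatment of the boundary can decide the global performance. Both papers take $a$ and $b$ as known. Boundary correction with estimated endpoints is studied by \citet{Mor}, and a recent multivariate estimator adapted to a known orthant is analysed by \citet{LyuOF}.

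These works compare particular estimators. They leave open how much can be gained by the best estimator, whether the support must be known to obtain that gain, and whether a boundary corrected kernel estimator can obtain it. The closest results concern smooth univariate distributions. For these, \citet{GolL} found the exact second order minimax risk by extending the theory of \citet{Pin}, and \citet{Efr} developed second order efficient data-driven estimators. We know of no such exact result for $d\ge2$, even when the support is the whole cube, or for a density that jumps at an unknown boundary.

The purpose of this paper is to answer the three questions in every dimension, with no assumption on the boundary of the support. In Section~\ref{sbound} we bound the gain that any estimator can guarantee when the support is known. The order of the bound does not depend on $d$, and its constant is a spectral sum over the sections of the support. In Section~\ref{sest} we construct a proper estimator that attains the bound, constant included, without using the support or the smoothness. In Section~\ref{scomp} we show that boundary corrected versions of (\ref{classical}) miss the bound whenever $d\ge2$. At the uniform distribution they obtain a fraction of it that is exponentially small in $d$. The proofs are collected in Section~\ref{sproofs}.

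\section{The largest possible gain}\label{sbound}

Fix an integer $m\ge1$ and put
$$q=\frac{2m+1}{2m+2},\qquad c_m=\frac{m+1}{\pi m}.$$
We work in neighbourhoods of a density $f_0$ that satisfies the following condition.

\begin{itemize}
\item[(C)] $f_0$ is bounded and vanishes outside an open set $\Omega\subset\,]0,1[^d$, on which it is positive and $m$ times continuously differentiable.
\end{itemize}

The set $\Omega$ may have corners, holes or a fractal boundary. It may also be disconnected, so jumps inside the support are allowed. Let $\Omega_\delta$ be the set of points at distance greater than $\delta$ from the complement of $\Omega$, and write
$$\cI(g;A)=\sum_{j=1}^d\int_A(\partial_j^m g)^2f_0\,dx,\qquad \cI(g)=\cI(g;\Omega).$$
For $L>0$, $\delta\in\,]0,1[$ and a fixed $M\ge2\sup f_0$, we consider two classes of densities on $Q$:
\begin{align*}
\cK_\delta&=\big\{f=gf_0:\ g\in C^\infty(Q),\ \sup|g-1|\le\delta,\ \cI(g)\le L\big\},\\
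\cU_\delta&=\big\{f\le M:\ \textstyle\int|f-f_0|\le\delta,\ f/f_0\in C^m(\Omega_\delta),\ \cI(f/f_0;\Omega_\delta)\le L\big\}.
\end{align*}
Clearly $\cK_\delta\subset\cU_\delta$. All members of $\cK_\delta$ have the same support as $f_0$. Members of $\cU_\delta$ may have other supports, and need no smoothness outside $\Omega_\delta$.

Once a direction $j$ is fixed we write $x=(t;z)$, where $t=x_j$ and $z\in[0,1]^{d-1}$ collects the other coordinates. Let $T_{j,t}$ be the operator on $L^2([0,1]^{d-1})$ with kernel
$$T_{j,t}(y,y')=\int I(z\le y)\,I(z\le y')\,f_0(t;z)\,dz.$$
It is the covariance operator of the Brownian sheet whose intensity is the section $f_0(t;\cdot)$. When $d=1$ it is the number $f_0(t)$. Denote its eigenvalues by $\lambda_{j1}(t)\ge\lambda_{j2}(t)\ge\cdots$ and define
\begin{equation}\label{Gamma}
Z=\sum_{j=1}^d\int_0^1\sum_i\lambda_{ji}(t)^q\,dt,\qquad
\Gamma=\frac{(c_mZ)^{1/q}}{\big((2m+1)L\big)^{1/(2m+1)}}.
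\end{equation}
We check at the start of Section~\ref{sproofs} that $0<Z<\infty$.

\begin{theorem}\label{tlower}
If $f_0$ satisfies (C), then for all $L>0$ and $\delta\in\,]0,1[$ we have
$$\limsup_{n\to\infty}\;n^{1/q}\,\sup_{\tilde F}\,\inf_{f\in\cK_\delta}\G_n(\tilde F;f)\le\Gamma,$$
where the supremum is over all estimators, including those that depend on $f_0$, $\Omega$, $m$ and $L$.
\end{theorem}

\begin{remark}
For $d=1$ we have $Z=\int f_0^q$, and $\Gamma$ is a constant of the type found by \citet{GolL}. For the uniform density on $Q$,
$$Z=d\,\Big(\sum_{k\ge1}\big((k-\tfrac12)\pi\big)^{-2q}\Big)^{d-1}.$$
For the uniform density on a planar convex set $\Omega$, differentiating the eigenvalue equation twice shows that a section $]a,b[$ has eigenvalues $(|\Omega|\omega^2)^{-1}$, where $\omega$ runs over the positive roots of $\cot((b-a)\omega)=(1-b)\omega$.
\end{remark}

\section{Global behaviour of a support free estimator}\label{sest}

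For $k\ge1$ let
$$\omega_k=(k-\tfrac12)\pi,\qquad \phi_k(t)=\sqrt2\cos\omega_kt,\qquad \psi_k(t)=\sqrt2\sin\omega_kt.$$
Both systems are orthonormal bases of $L^2([0,1])$. For a multi-index $\bk$ of any length, $\phi_\bk$ and $\psi_\bk$ denote tensor products, $w_\bk=\prod_i\omega_{k_i}^{-2}$ and $v_\bk=w_\bk^{1/2}\phi_\bk$. Empty products equal one. We write $Pu=\int uf$ and $P_nu=n^{-1}\sum_i u(X_i)$. Since $\int_t^1\psi_k=\phi_k(t)/\omega_k$, we have
\begin{equation}\label{expand}
F=\sum_\bk (Pv_\bk)\,\psi_\bk,\qquad F_n=\sum_\bk(P_nv_\bk)\,\psi_\bk .
\end{equation}

We modify only those coefficients of $F_n$ whose index $\bk=(k;\bl)$ is large in one direction and small in the others. For $n\ge3$ set
$$\gamma=1/\log n,\qquad r=\lceil\log^3n\rceil,\qquad k_0=r+\lceil e^{\sqrt{\log n}}\rceil,\qquad k_{b+1}=\lceil(1+\gamma)k_b\rceil,$$
and write $[r]=\{1,\dots,r\}^{d-1}$. The \emph{blocks} are the sets $\{k_b,\dots,k_{b+1}-1\}$ with $k_b\le n$. For a block $B$ and $k\in B$, let $\rho_B=\sum_{i\in B}\omega_i^{-2}$ and $p_k=\omega_k^{-2}/\rho_B$.

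Fix a direction $j$ and a block $B$. For $k\in B$ define the vectors
$$\Psi_k(x)=\big(\phi_{k+i}(t)\,\phi_\bl(z)\big)_{|i|\le r,\ \bl\in[r]},\qquad Y_k=P_n\Psi_k,$$
of dimension $N=(2r+1)r^{d-1}$, and the matrices
$$\hat\Sigma=\sum_{k\in B}p_k\,P_n(\Psi_k\Psi_k^\top),\qquad \hat S=n\sum_{k\in B}p_k\,Y_kY_k^\top+\gamma\,\Id .$$
Let $e_\bl$ be $w_\bl^{1/2}$ times the coordinate vector of index $(0,\bl)$, so that $e_\bl^\top\Psi_k=\phi_kv_\bl$. Put
$$\hat a_\bl=\hat S^{-1}\hat\Sigma e_\bl,\qquad \Delta_{jB}=\sum_{\bl\in[r]}\hat a_\bl^\top\hat S\hat a_\bl ,$$
and, summing over all directions and blocks,
\begin{equation}\label{star}
F_n^*=F_n-\sum_{j,B}I(\Delta_{jB}\ge\gamma)\sum_{k\in B}\sum_{\bl\in[r]}\frac{\hat a_\bl^\top Y_k}{\omega_k}\,\psi_{(k;\bl)} .
\end{equation}
The distribution functions of the densities on $Q$ bounded by $n$ form a compact convex subset of $L^2(Q)$. Our estimator $\hat F_n$ is the projection of $F_n^*$ on this set. It is an absolutely continuous distribution function, and it depends on the sample alone.

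Formula (\ref{star}) applies the matrix shrinkage of \citet{EfrM} on blocks of frequencies, in the manner of \citet{EfrP}. In a Gaussian sequence model with known covariance, blockwise Efron--Morris estimators were shown to be exactly adaptive by \citet{Mat}. Here the overlapping windows $|i|\le r$ are what deals with the boundary. Linear combinations of the coordinates of $\Psi_k$ reproduce, up to a negligible error, waves $\phi_ku$ with $u$ supported inside $\Omega$. Such waves are not affected by the jumps of $f$, and the matrix $\hat S^{-1}$ exploits them without locating the jumps.

We say that events hold \emph{with overwhelming probability} if their complements have probability $O(n^{-c})$ for every $c>0$. The first property of $\hat F_n$ needs no smoothness. It involves the observable quantity
$$D_n=\frac1n\sum_{j,B}\rho_B\,\Delta_{jB}\,I(\Delta_{jB}\ge\gamma)\ \ge 0.$$

\begin{theorem}\label{tsafe}
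For every $M$, with overwhelming probability, uniformly over all densities $f\le M$ on $Q$, we have
$$\|\hat F_n-F\|^2\le\|F_n-F\|^2-(1-\gamma)D_n .$$
\end{theorem}

Together with Theorem~\ref{tlower}, the next statement is our main result.

\begin{theorem}\label{tupper}
Let $m\ge1$ and $L>0$, and let $f_0$ satisfy (C). We have:

\medskip
a) For every $\epsilon>0$ there is $\delta>0$ such that, with overwhelming probability, uniformly over $f\in\cU_\delta$,
$$\|F_n-F\|^2-\|\hat F_n-F\|^2\ge(\Gamma-\epsilon)\,n^{-1/q};$$

b)
$$\lim_{\delta\to0}\liminf_{n\to\infty}\,n^{1/q}\inf_{f\in\cU_\delta}\G_n(\hat F_n;f)
=\lim_{\delta\to0}\limsup_{n\to\infty}\,n^{1/q}\sup_{\tilde F}\inf_{f\in\cK_\delta}\G_n(\tilde F;f)=\Gamma .$$
\end{theorem}

Thus the shape of the support affects how much can be gained, through $Z$, but knowledge of the support does not increase the gain.

\begin{remark}
The density $f_0$ belongs to $\cU_\delta$ for every $L>0$. Letting $L\to0$, we see that $n^{1/q}\G_n(\hat F_n;f_0)\to\infty$ at each fixed density satisfying (C). In particular, let $d=1$ and let $F$ be non-uniform and twice continuously differentiable on its support $[a,b]\subset[0,1]$, as in Theorem~2 of \citet{Ten15}. Taking $m=1$ and $\Omega=\{x\in\,]a,b[\,:f(x)>0\}$, we find that the gain of $\hat F_n$ is of larger order than $n^{-4/3}$. The latter is the order of the gain of the boundary kernel estimators with known endpoints and optimal bandwidth.
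\end{remark}

\section{Comparisons with boundary kernels}\label{scomp}

Let $K$ be a bounded, compactly supported function on $\R^d$, even in each coordinate, with $\int K=1$. It may take negative values and be of any order. By a \emph{boundary modified kernel estimator} we mean
$$\tilde F_{nh}(y)=\frac1n\sum_{i=1}^nW_h(y,X_i),$$
where, for a constant $C$ and all $x\in\Omega$ and $y\in Q$, we have $|W_h(y,x)|\le C$ and
\begin{equation}\label{W}
W_h(y,x)=\begin{cases} I(x\le y), & \text{if }\min_j|y_j-x_j|>Ch,\\ \bar K((y-x)/h), & \text{if } x\in\Omega_{Ch}.\end{cases}
\end{equation}
The function $W_h$ is otherwise arbitrary, and may depend on $\Omega$. This covers (\ref{classical}). For $\Omega=\,]a,b[$ it also covers the estimators of \citet{Ten13,Ten15} whose boundary kernels are bounded in $L^1$. Define
$$\Lambda_j=\operatorname*{ess\,sup}_{t}\lambda_{j1}(t),\qquad Z_0=\sum_{j=1}^d\Lambda_j^{q-1}\int_0^1\sum_i\lambda_{ji}(t)\,dt .$$

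\begin{theorem}\label{tkernel}
If $f_0$ satisfies (C), then for every boundary modified kernel estimator, every sequence $h=h_n\to0$, and all $L>0$ and $\delta\in\,]0,1[$, we have
$$\limsup_{n\to\infty}\,n^{1/q}\inf_{f\in\cK_\delta}\G_n(\tilde F_{nh};f)\le(Z_0/Z)^{1/q}\,\Gamma .$$
Moreover, $Z_0<Z$ whenever $d\ge2$.
\end{theorem}

A kernel smooths all the eigenfunctions of a section by the same amount, whereas the bound $\Gamma$ requires a bandwidth proportional to $\lambda^{-1/(2m+2)}$ for the eigenvalue $\lambda$. For the uniform density on $Q$ and $m=1$, the case of a gain of order $n^{-4/3}$, we get
$$(Z_0/Z)^{1/q}=\left(\frac{\sum_k(2k-1)^{-2}}{\sum_k(2k-1)^{-3/2}}\right)^{4(d-1)/3}\approx0.658^{\,d-1}.$$
Whatever the kernel and the boundary correction, the fraction of the possible gain that is obtained is then less than $66\%$ for $d=2$, $19\%$ for $d=5$ and $3\%$ for $d=10$.

These comparisons are asymptotic. The sequences $\gamma$, $r$ and $k_0$ were chosen to keep the proofs short, and we make no claim about the performance of $\hat F_n$ at moderate sample sizes.

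\section{Proofs}\label{sproofs}

Below, $C$ and $c$ are positive constants that do not depend on $n$, $|\cdot|$ is the Euclidean norm, and $\preceq$ is the order of symmetric matrices.

In the basis $(\psi_\bl)$, the operator $T_{j,t}$ has entries $\int v_\bl v_{\bl'}f_0(t;z)\,dz$. Hence $T_{j,t}\preceq(\sup f_0)\operatorname{diag}(w_\bl)$. Since $q>1/2$ we have $\sum_\bl w_\bl^q<\infty$, so $Z$ is finite. It is positive because
\begin{equation}\label{trace}
\tau_j:=\int_0^1\tr T_{j,t}\,dt=\int\prod_{i\ne j}(1-x_i)\,f_0(x)\,dx>0 .
\end{equation}
For an integer $R$, put $\bv=(v_\bl)_{\bl\in[R]}$. By the min-max principle, the ordered eigenvalues of the matrix $\int\bv\bv^\top f_0(t;z)\,dz$ increase to those of $T_{j,t}$ as $R\to\infty$.

For $s>0$ we use the following continuous nondecreasing functions of $\lambda\ge0$:
$$\kappa_s(\lambda)=\min(\lambda,s^{m+1}\sqrt\lambda),\quad \alpha_s(\lambda)=\big(s^{-m-1}\sqrt\lambda-1\big)_+,\quad \varphi_s(\lambda)=\lambda-\big(\sqrt\lambda-s^{m+1}\big)_+^2 .$$
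They satisfy $\kappa_s=\lambda/(1+\alpha_s)$ and $\varphi_s=\kappa_s+s^{2m+2}\alpha_s$. Splitting the integrals at $s=\lambda^{1/(2m+2)}$ gives
\begin{equation}\label{ints}
\int_0^\infty\!\frac{\kappa_s(\lambda)}{\pi s^2}\,ds=c_m\lambda^q,\quad
\int_0^\infty\!\frac{s^{2m}\alpha_s(\lambda)}{\pi}\,ds=\frac{c_m\lambda^q}{2m+1},\quad
\int_0^\infty\!\frac{\varphi_s(\lambda)}{\pi s^2}\,ds=\frac{c_m\lambda^q}{q}.
\end{equation}
In the proofs of Theorems~\ref{tlower} and~\ref{tupper}, $h$ is defined by $nh^{2m+1}L=c_mZ/(2m+1)$. Then
\begin{equation}\label{hopt}
\Gamma n^{-1/q}=\frac{c_mZh}{n}=\max_{x>0}\Big\{\frac{c_mZx}{qn}-Lx^{2m+2}\Big\},
\end{equation}
and the maximum is attained at $x=h$. A \emph{cosine polynomial} is a linear combination of the functions $\cos i\pi t$, $i\ge0$. For $k>i$ we have
\begin{equation}\label{shift}
2\cos(i\pi t)\,\phi_k=\phi_{k+i}+\phi_{k-i},\qquad 2\cos(i\pi t)\,\psi_k=\psi_{k+i}+\psi_{k-i}.
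\end{equation}

\bigskip\noindent
\textbf{Proof of Theorem~\ref{tlower}:}
As $\Gamma$ is continuous in $L$, it is enough to prove the bound for the class $\cK'$ defined like $\cK_\delta$ with an arbitrary $L'>L$ in place of $L$. We may assume that $\tilde F$ takes values in $[0,1]$, so that $\G_n\ge-1$.

\medskip\noindent
\emph{Step 1: a Bayesian bound.} We use a form of the van Trees argument \citep[see][]{GilL}. Take finitely many bounded functions $\theta_a$ and independent standard normal variables $\xi_a$, and consider the random density
$$f=gf_0,\qquad g=e^\Theta\Big/\int e^\Theta f_0,\qquad \Theta=n^{-1/2}\sum_a\xi_a\theta_a .$$
Write $\mathbf X$ for the sample and $\mathbb G=\sqrt n(P_n-P)$. The logarithmic derivative in $\xi_a$ of the joint density of $(\xi,\mathbf X)$ is $\mathbb G\theta_a-\xi_a$. By integration in $\xi_a$, its conditional mean given $\mathbf X$ is zero. So, for any bounded function $u$ and any vector $\beta$,
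$$\E(\mathbb Gu\mid\mathbf X)=\E\Big(\mathbb G\big(u-\textstyle\sum_a\beta_a\theta_a\big)+\beta^\top\xi\ \Big|\ \mathbf X\Big).$$
The two summands inside the last expectation are uncorrelated, because the first is centred given $\xi$. With $\sigma^2=\sup_x\Var\,\Theta(x)$, Jensen's inequality gives $\E g(x)\le\E\exp(\Theta(x)-\int\Theta f_0)\le e^{2\sigma^2}$. Therefore
$$\E\big[\E(\mathbb Gu\mid\mathbf X)^2\big]\le e^{2\sigma^2}\cC(u),\qquad \cC(u):=\inf_\beta\Big\{\int\big(u-\textstyle\sum_a\beta_a\theta_a\big)^2f_0+|\beta|^2\Big\}.$$
The posterior mean minimises the Bayes risk, so (\ref{expand}) yields
\begin{equation}\label{bayes}
\E\,\G_n(\tilde F;f)\le\E\|\E(F_n-F\mid\mathbf X)\|^2\le\frac{e^{2\sigma^2}}{n}\sum_\bk\cC(v_\bk).
\end{equation}
The functional $\cC$ is homogeneous of degree two, and it decreases when the family $(\theta_a)$ is enlarged. Also $\E\,\cI(\Theta)=n^{-1}\sum_a\cI(\theta_a)$.

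\medskip\noindent
\emph{Step 2: choice of the prior.} Given $\epsilon>0$, we choose the $\theta_a$ so that, for large $n$,
\begin{equation}\label{goal}
\sum_\bk\cC(v_\bk)\le(c_mZ+2\epsilon)h,\qquad \sum_a\cI(\theta_a)\le\Big(\frac{c_mZ}{2m+1}+2\epsilon\Big)h^{-2m-1}.
\end{equation}
Let $R$ be an integer and $\eta\in\,]0,1[$. Call $\bk$ \emph{principal} if, for some direction $j$, it has the form $(k;\bl)$ with $\eta\le h\omega_k<1/\eta$ and $\bl\in[R]$. The $\theta_a$ come in two families.

For $\bk$ not principal, put $\bar\omega_\bk=\max_j\omega_{k_j}$ and $b_\bk=w_\bk^{1/2}h^{-m-1}\bar\omega_\bk^{-m}$. The first family consists of the functions $b_\bk^{1/2}\phi_\bk$ with $b_\bk\ge1$. As $w_\bk^{1/2}\le1/\bar\omega_\bk$, these have $\bar\omega_\bk\le1/h$. For every non-principal $\bk$,
$$\cC(v_\bk)\le Cw_\bk\min(1,1/b_\bk),\qquad \cI(b_\bk^{1/2}\phi_\bk)\le Cb_\bk\bar\omega_\bk^{2m}=Ch^{-2m-2}w_\bk/b_\bk .$$
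If $\bk=(k;\bl)$ and $k$ is its largest coordinate, then $w_\bk\min(1,1/b_\bk)=\omega_k^{-2}\kappa_{h\omega_k}(w_\bl)$. For all $x>0$ we have $\sum_{\omega_k\le x}\omega_k^{m-1}\le Cx^m$ and $\sum_{\omega_k\ge x}\omega_k^{-2}\le C/x$. It follows that the sum of $\omega_k^{-2}\kappa_{h\omega_k}(w_\bl)$ over all $k$ is at most $Chw_\bl^q$, and that its sum over $h\omega_k\notin[\eta,1/\eta[$ is at most $Ch\eta$. Hence
$$\sum_{\bk\text{ not principal}}w_\bk\min(1,1/b_\bk)\le Ch\Big(R^{d-1}\eta+\sum_{\bl\notin[R]}w_\bl^q\Big).$$
These constants do not depend on $R$ or $\eta$. We fix $R$ large and then $\eta$ small, so that the non-principal indices contribute at most $\epsilon h$ to the first sum in (\ref{goal}), and the first family at most $\epsilon h^{-2m-1}$ to the second.

For the second family, divide $[\eta,1/\eta[$ into finitely many short intervals. Fix a direction $j$ and one interval $J=[s,s'[$, and let $T(t)=\int\bv\bv^\top f_0(t;z)\,dz$. For square matrix functions $A_1(t)$ and $A_2(t)$ put
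$$c(t)=\tr\big[(\Id-A_1A_2)^\top T(\Id-A_1A_2)+A_2^\top A_2\big],\qquad e(t)=\tr\big[A_1^\top TA_1\big].$$
First take for $A_1$ and $A_2$ the functions $(\alpha_s(\lambda)/\lambda)^{1/2}$ and $(\lambda\alpha_s(\lambda))^{1/2}/(1+\alpha_s(\lambda))$ of $T(t)$, both set to zero at $\lambda=0$. These matrices are bounded, and they give $c=\tr\kappa_s(T)$ and $e=\tr\alpha_s(T)$. By approximation in $L^4([0,1])$, we replace their entries by cosine polynomials, of degree at most $\ell$ say, changing $\int c$ and $\int e$ as little as we wish.

We put in the second family the coordinates of the vectors $\phi_{k'}(t)A_1(t)^\top\bv(z)$, for all $k'$ within distance $\ell$ of $\{k:h\omega_k\in J\}$. Let $h\omega_k\in J$. By (\ref{shift}), each entry of $\phi_kA_2$ is a linear combination of these orthonormal $\phi_{k'}$. So the coordinates of $\phi_kA_2^\top A_1^\top\bv$ are combinations of members of the family, with squared coefficients adding up to $\int\phi_k^2\tr(A_2^\top A_2)$. By the Riemann--Lebesgue lemma, uniformly in $k$ and $k'$,
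\begin{align*}
\sum_{\bl\in[R]}\cC(v_{(k;\bl)})&\le\omega_k^{-2}\int\phi_k^2\,c=\omega_k^{-2}\Big(\int c+o(1)\Big),\\
\sum_{\bl\in[R]}\cI\big(\phi_{k'}(A_1^\top\bv)_\bl\big)&=\omega_{k'}^{2m}\Big(\int e+o(1)\Big).
\end{align*}
Moreover, $\sum_k\omega_k^{-2}\sim\pi^{-1}h\int_Jx^{-2}dx$ and $\sum_{k'}\omega_{k'}^{2m}\sim\pi^{-1}h^{-2m-1}\int_Jx^{2m}dx$. Adding over $j$ and $J$, we obtain Riemann sums for the first two integrals in (\ref{ints}), restricted to $[\eta,1/\eta[$ and evaluated at the eigenvalues of $T(t)$. These eigenvalues do not exceed the $\lambda_{ji}(t)$. So (\ref{goal}) holds if the intervals are short enough and the approximations close enough.

\medskip\noindent
\emph{Step 3: the prior concentrates on $\cK'$.} Recall that $1/n\asymp h^{2m+1}$. For $0\le i<m$ and all $x\in\R^d$,
$$\Var\,\partial_j^i\Theta(x)\le\frac Cn\Big(h^{-2i-1}+h^{-m-1}\sum_{\bar\omega_\bk\le1/h}w_\bk^{1/2}\,\bar\omega_\bk^{2i-m}\Big)\le Ch\log^d(1/h),$$
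where we used $\bar\omega_\bk^{2i-m}\le h^{1-m}$. In particular $\sigma\to0$. The function $u=\partial_j^i\Theta$ is a trigonometric polynomial of period $4$ and degree $O(1/h)$ in each variable. Nikolskii's inequality gives $\sup|u|^p\le C_ph^{-d}\int_{[0,4]^d}|u|^p$ for every $p\ge1$. Taking expectations with $p$ large, we find that $\sup|\partial_j^i\Theta|\le h^{1/4}$ for all $j$ and all $i<m$, with overwhelming probability. On this event $g\to1$ uniformly, and the chain rule gives $\cI(g)^{1/2}\le(1+o(1))\,\cI(\Theta)^{1/2}+o(1)$.

The seminorm $\xi\mapsto\cI(\Theta)^{1/2}$ has Lipschitz constant $O(n^{-1/2}h^{-m})=O(h^{1/2})$. For the first family this follows from the orthogonality of the functions $\partial_j^m\phi_\bk$ and from $b_\bk\bar\omega_\bk^{2m}\le h^{-2m}$. The second family contributes a bounded number of terms, each a fixed smooth function times a sum $n^{-1/2}\sum_{k'}\xi_{k'}\phi_{k'}(t)$ with $k'=O(1/h)$, and the same bound holds for each of them. By (\ref{goal}), $\E\,\cI(\Theta)\le L+C\epsilon$ with $C$ independent of $\epsilon$. For $\epsilon$ so small that $L+C\epsilon<L'$, Gaussian concentration now shows that $f\in\cK'$ with overwhelming probability.

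Finally, (\ref{bayes}), (\ref{goal}) and $\G_n\ge-1$ give
$$\Pr(f\in\cK')\inf_{\cK'}\G_n(\tilde F;\cdot)\le e^{2\sigma^2}(c_mZ+2\epsilon)\frac hn+\Pr(f\notin\cK').$$
The result follows from (\ref{hopt}) on letting $\epsilon\to0$. \hfill$\blacksquare$

\bigskip\noindent
\textbf{Proof of Theorem~\ref{tsafe}:}
Fix $j$ and $B$. Put $\mu_k=P\Psi_k$, $U_k=Y_k-\mu_k$ and
$$\Sigma=\sum_kp_kP(\Psi_k\Psi_k^\top),\qquad S=n\sum_kp_k\mu_k\mu_k^\top,$$
$$V=n\sum_kp_kU_kU_k^\top,\qquad A=n\sum_kp_k\mu_kU_k^\top .$$
Let $\mathcal E_n$ be the event that, for all $j$ and $B$ and all $a,b\in\R^N$,
\begin{equation}\label{event}
\begin{gathered}
|a^\top(\hat\Sigma-\Sigma)b|\le\gamma^3|a||b|,\qquad |a^\top(V-\Sigma)b|\le\gamma^3|a||b|,\\
|a^\top Ab|\le\gamma^3(a^\top Sa)^{1/2}|b| .
\end{gathered}
\end{equation}

\medskip\noindent
\emph{Step 1: $\mathcal E_n$ has overwhelming probability, uniformly over $f\le M$.} The number of blocks and $N/\gamma^3$ are bounded by powers of $\log n$. On the other hand $p^*:=\max_kp_k\le C/(\gamma k_0)$ is smaller than every negative power of $\log n$. A matrix with at most $N$ rows and columns has norm at most $N$ times its largest entry in absolute value. The first inequality in (\ref{event}) therefore follows from Hoeffding's inequality.

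Let $b$ be a coordinate vector, or the sum or difference of two, and let $H=(\sqrt{p_k}\,b^\top\Psi_k)_{k\in B}$. Then $|H|\le2^{1+d/2}$. Each coordinate of $\Psi_k$ runs through an orthonormal system as $k$ varies, so
\begin{equation}\label{weak}
P(e^\top H)^2\le4Mp^*\quad\text{for every unit vector }e .
\end{equation}
The vectors $(\sqrt{np_k}\,a^\top\mu_k)_{k\in B}$ have norm $(a^\top Sa)^{1/2}$ and fill a nonrandom space of dimension at most $N$. Let $e$ run over an orthonormal basis of this space and $b$ over the coordinate vectors. By Bernstein's inequality and (\ref{weak}), all the variables $|\sqrt n(P_n-P)e^\top H|$ are at most $\gamma^3/N$ with overwhelming probability. This gives the third inequality.

For the second, let $\zeta=\sqrt n\,|(P_n-P)H|$, so that $\zeta^2=b^\top Vb$. We use the inequality of \citet{Tal} in its usual Bernstein form: if $|H|\le C_0$ and $P(e^\top H)^2\le\sigma^2$ for all unit vectors $e$, then
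$$\Pr(|\zeta-\E\zeta|>x)\le C\exp\Big(-\frac{cx^2}{\sigma^2+n^{-1/2}C_0(\E\zeta+x)}\Big),\qquad x>0 .$$
Here $\E\zeta\le C_0=2^{1+d/2}$ and $\sigma^2=4Mp^*$. Integrating the tail gives $\Var\,\zeta=O(p^*+n^{-1/2})$. By (\ref{weak}), $\E\zeta^2=P|H|^2-|PH|^2=b^\top\Sigma b+O(p^*)$. Taking for $x$ a small multiple of $\gamma^3/N$, we get $|b^\top(V-\Sigma)b|\le\gamma^3/N$ with overwhelming probability. Polarisation bounds the entries of $V-\Sigma$ and completes the step.

\medskip\noindent
\emph{Step 2: the gain on $\mathcal E_n$.} We have $\hat S=S+A+A^\top+V+\gamma\,\Id$. So on $\mathcal E_n$, for large $n$,
\begin{equation}\label{order}
\tfrac12(S+\gamma\,\Id)\preceq\hat S\preceq(1+\gamma)S+\Sigma+2\gamma\,\Id ,
\end{equation}
and consequently
\begin{equation}\label{cross}
|a^\top(A+V-\hat\Sigma)b|\le\gamma^3\big((a^\top Sa)^{1/2}+2|a|\big)|b|\le5\gamma^{5/2}(a^\top\hat Sa)^{1/2}|b| .
\end{equation}
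The coefficient of $F_n-F$ at $\psi_{(k;\bl)}$ is $e_\bl^\top U_k/\omega_k$. Since $k_0>r$, different pairs $(j,B)$ modify different coefficients. If $\Delta_{jB}\ge\gamma$, the pair $(j,B)$ lowers the integrated squared error by
\begin{align*}
\sum_{k\in B}\omega_k^{-2}\sum_\bl\big\{2(\hat a_\bl^\top Y_k)(e_\bl^\top U_k)-(\hat a_\bl^\top Y_k)^2\big\}
&\ge\frac{\rho_B}n\sum_\bl\big\{2\hat a_\bl^\top(A+V)e_\bl-\hat a_\bl^\top\hat S\hat a_\bl\big\}\\
&=\frac{\rho_B}n\Big\{\Delta_{jB}+2\sum_\bl\hat a_\bl^\top(A+V-\hat\Sigma)e_\bl\Big\}.
\end{align*}
We have $\sum_\bl|e_\bl|^2=\sum_\bl w_\bl\le1$. By (\ref{cross}) and the Cauchy--Schwarz inequality, the last sum is at most $5\gamma^{5/2}\Delta_{jB}^{1/2}\le5\gamma^2\Delta_{jB}$ in absolute value. This proves the stated inequality for $F_n^*$ on $\mathcal E_n$, for large $n$. When $n\ge M$, the convex set on which we project contains $F$, so $\|\hat F_n-F\|\le\|F_n^*-F\|$. \hfill$\blacksquare$

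\bigskip\noindent
\textbf{Proof of Theorem~\ref{tupper}.a):}
In view of the previous proof, it is enough to bound $D_n$ from below on $\mathcal E_n$.

\medskip\noindent
\emph{Step 1: test functions.} By a test function we mean a vector $\bu=(u_\bl)_{\bl\in[R]}$ with compact support in $\Omega$, obtained by convolving a continuous compactly supported function with a product of rescaled copies of $e^{-1/(1-x^2)}I(|x|<1)$. Its Fourier transform is $O(\exp(-c|\xi|^{1/2}))$. We may enlarge $R$ by adding zero coordinates. For a direction $j$ define
$$J_j(\bu)=\int(2\bu^\top\bv-|\bu|^2)f_0\,dx,\qquad H_j(s)=\int_0^1\sum_i\varphi_s(\lambda_{ji}(t))\,dt .$$
We claim that the supremum of $J_j$ over the test functions satisfying
\begin{equation}\label{constraint}
\int\bu\bu^\top f_0(t;z)\,dz\preceq s^{2m+2}\,\Id\quad\text{for all }t
\end{equation}
is at least $H_j(s)$.

To see this, take $0<s'<s$ and a continuous $\chi$ with compact support in $\Omega$ and $0\le\chi\le1$. The matrix $T'(t)=\int\chi^2\bv\bv^\top f_0\,dz$ is continuous in $t$. Let $D(t)$ be the function $\min(1,s'^{\,m+1}\lambda^{-1/2})$ of $T'(t)$, and put $\bu=\chi D\bv$. The left side of (\ref{constraint}) equals $DT'D\preceq s'^{\,2m+2}\Id$. Since $\chi\ge\chi^2$,
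$$J_j(\bu)\ge\int\tr(2DT'-D^2T')\,dt=\int\tr\varphi_{s'}(T')\,dt .$$
Mollification approximates $\bu$ uniformly by test functions, and these eventually satisfy (\ref{constraint}). The claim follows by monotone convergence as $\chi\uparrow I_\Omega$, $R\to\infty$ and $s'\uparrow s$.

The functions $H_j$ are continuous, and $\sum_j\int H_j(s)(\pi s^2)^{-1}ds=c_mZ/q$ by (\ref{ints}). Take nodes $0<s_0<\dots<s_{\ell+1}$. For $1\le\nu\le\ell$, let $\beta_\nu$ be the piecewise linear function that equals one at $s_\nu$ and vanishes outside $]s_{\nu-1},s_{\nu+1}[$, so that $\sum_\nu\beta_\nu\le1$. Given $\epsilon>0$, we can fix the nodes, and test functions $\bu_{j\nu}$ satisfying (\ref{constraint}) with $s=s_{\nu-1}$, so that
\begin{equation}\label{nodes}
\sum_{j,\nu}J_j(\bu_{j\nu})\int\frac{\beta_\nu(s)}{\pi s^2}\,ds\ge\frac{c_mZ}q-\epsilon .
\end{equation}
Cover the supports of these test functions by finitely many open cubes whose closures lie in $\Omega$. From now on $\delta$ is so small that the closures lie in $\Omega_\delta$, and all remainders are uniform over $f\in\cU_\delta$.

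\medskip\noindent
\emph{Step 2: a nonrandom lower bound for $D_n$.} By its definition,
$$\Delta_{jB}=\max_{(a_\bl)}\sum_\bl\big(2a_\bl^\top\hat\Sigma e_\bl-a_\bl^\top\hat Sa_\bl\big).$$
Let $\bu$ be a convex combination of zero and the $\bu_{j\nu}$. Expand it in the orthogonal basis $\cos(i\pi t)\phi_{\bl'}(z)$, and let $\bu'$ be the part with $i\le r$ and $\bl'\in[r]$. The decay of the Fourier transform gives $\sup|\bu-\bu'|=O(e^{-c\sqrt r})=O(n^{-2})$. By (\ref{shift}), there are vectors $a_\bl$, not depending on $k\in B$, with $a_\bl^\top\Psi_k=\phi_ku'_\bl$ and $\sum_\bl|a_\bl|^2=\int\phi_k^2|\bu'|^2\le C$. Insert them in the maximum and use (\ref{event}) and (\ref{order}). On $\mathcal E_n$ we obtain
$$\Delta_{jB}\,I(\Delta_{jB}\ge\gamma)\ge\Delta_{jB}-\gamma\ge\sum_{k\in B}p_k\,\Phi_{jk}(\bu)-C\gamma,$$
where
$$\Phi_{jk}(\bu)=P\big[\phi_k^2(2\bu^\top\bv-|\bu|^2)\big]-(1+\gamma)\,n\,|P(\phi_k\bu)|^2 .$$

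For $k$ in the block that starts at $k_b$, let $\beta_{\nu k}=\beta_\nu(h\omega_{k_b})$. Let $\beta_{\nu k}=0$ if $k$ is in no block. On each block choose $\bu=\sum_\nu\beta_{\nu k}\bu_{j\nu}$, and discard the blocks on which all the $\beta_{\nu k}$ vanish. The remaining blocks have $k\asymp1/h$ and total weight $\sum\rho_B=O(h)$. Since $\Phi_{jk}$ is concave and vanishes at zero,
\begin{equation}\label{Dlow}
nD_n\ge\sum_{j,\nu,k}\beta_{\nu k}\,\omega_k^{-2}\,\Phi_{jk}(\bu_{j\nu})-o(h).
\end{equation}
As $k_0=o(1/h)$ and $\gamma\to0$, we have $\sum_k\beta_{\nu k}\omega_k^{-2}\sim h\int\beta_\nu(s)(\pi s^2)^{-1}ds$. The first term of $\Phi_{jk}(\bu_{j\nu})$ equals $J_j(\bu_{j\nu})+O(\delta)+o(1)$, by $\int|f-f_0|\le\delta$ and the Riemann--Lebesgue lemma. By (\ref{nodes}), these first terms contribute to (\ref{Dlow}) at least
\begin{equation}\label{varpart}
h\big(c_mZ/q-\epsilon-C\delta-o(1)\big),
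\end{equation}
where $C$ does not depend on $\delta$.

\medskip\noindent
\emph{Step 3: the bias.} With $g=f/f_0$, we show that for each $j$
\begin{equation}\label{biaspart}
\sum_{\nu,k}\beta_{\nu k}\,\omega_k^{-2}|P(\phi_k\bu_{j\nu})|^2\le h^{2m+2}\Big(\int_{\Omega_\delta}(\partial_j^mg)^2f_0+o(1)\Big).
\end{equation}
Let $y_\nu(t)=s_{\nu-1}^{-m-1}\int\bu_{j\nu}f_0\,g\,dz$, which has compact support in $]0,1[$. Let $\tilde\phi_k$ be $\phi_k$ if $m$ is even and $\psi_k$ if $m$ is odd. Let $M_\nu$ multiply the $k$th coefficient in the basis $(\tilde\phi_k)$ by $\beta_{\nu k}^{1/2}$. This operator acts on square integrable functions of $t$ with values in any Hilbert space, whose norm we denote by $\|\cdot\|_2$. If $\beta_{\nu k}>0$ then $h\omega_k\ge s_{\nu-1}$. So $m$ integrations by parts bound the left side of (\ref{biaspart}) by
$$h^{2m+2}\sum_\nu\|M_\nu y_\nu^{(m)}\|_2^2 .$$

Regard $\eta=f_0^{1/2}\,\partial_j^mg\,I_{\Omega_\delta}$ as a function of $t$ with values in $L^2([0,1]^{d-1})$. Define an operator $E_\nu(t)$ on that space by $E_\nu(t)u=s_{\nu-1}^{-m-1}\int\bu_{j\nu}f_0^{1/2}u\,dz$. It is norm continuous in $t$, and its norm is at most one by (\ref{constraint}). Leibniz's rule gives
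$$y_\nu^{(m)}=E_\nu\eta+\sum_{i<m}\int a_i\,\partial_j^ig\,dz,$$
where the $a_i$ are fixed continuous functions that vanish outside the support of $\bu_{j\nu}$.

On the covering cubes, $g$ is bounded and $\partial_j^mg$ is bounded in $L^2$. By the interpolation inequality on segments in direction $j$, all $\partial_j^ig$ with $i\le m$ are bounded in $L^2$ there. If $a_i$ is continuously differentiable, the functions $\int a_i\partial_j^ig\,dz$, for $i<m$ and $f\in\cU_\delta$, are thus bounded in the Sobolev space $H^1$, and form a precompact subset of $L^2$. By uniform approximation of $a_i$, precompactness also holds when $a_i$ is only continuous. The contractions $M_\nu$ tend to zero strongly, since they keep only indices $k\asymp1/h$. They therefore send these terms to zero uniformly.

Next, $\sup_k|\beta_{\nu,k+1}^{1/2}-\beta_{\nu k}^{1/2}|\to0$, and $\beta_{\nu k}=0$ for bounded $k$ and large $n$. By (\ref{shift}), the commutator of $M_\nu$ with multiplication by $\cos i\pi t$ tends to zero in norm for each $i$. By Fej\'er's theorem, $E_\nu$ is a uniform limit of cosine polynomials with operator coefficients. Hence $M_\nu E_\nu-E_\nu M_\nu\to0$ in norm. As $\|\eta\|_2^2\le L$, we conclude that
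$$\sum_\nu\|M_\nu y_\nu^{(m)}\|_2^2\le\sum_\nu\|M_\nu\eta\|_2^2+o(1)\le\|\eta\|_2^2+o(1),$$
which proves (\ref{biaspart}).

Adding (\ref{biaspart}) over $j$, and using (\ref{Dlow}), (\ref{varpart}) and (\ref{hopt}), we find that on $\mathcal E_n$
$$D_n\ge\frac hn\Big(\frac{c_mZ}q-\epsilon-C\delta-o(1)\Big)-Lh^{2m+2}=\frac hn\big(c_mZ-\epsilon-C\delta-o(1)\big).$$
Part a) follows on taking $\epsilon$ small and then $\delta$ small. \hfill$\blacksquare$

\bigskip\noindent
\textbf{Proof of Theorem~\ref{tupper}.b):}
Both limits in $\delta$ exist by monotonicity. Since $\|\hat F_n-F\|\le1$, part a) shows that the first is at least $\Gamma$. The first does not exceed the second because $\cK_\delta\subset\cU_\delta$, and the second is at most $\Gamma$ by Theorem~\ref{tlower}. \hfill$\blacksquare$

\bigskip\noindent
\textbf{Proof of Theorem~\ref{tkernel}:}
Here $h$ is again the bandwidth. Let $b_f(y)=\int\{W_h(y,x)-I(x\le y)\}f(x)\,dx$ be the bias, which is linear in $f$, and put $\Upsilon_h(x)=\int_Q\{I(x\le y)-W_h(y,x)^2\}\,dy$. Using $2\|b_f\|/n\le n^{-1/2}\|b_f\|^2+n^{-3/2}$, we have
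\begin{align}
\G_n(\tilde F_{nh};f)&=\frac1n\big(P\Upsilon_h-\|F\|^2+\|F+b_f\|^2\big)-\|b_f\|^2\nonumber\\
&\le\frac1nP\Upsilon_h-(1-o(1))\|b_f\|^2+n^{-3/2}.\label{kgain}
\end{align}

Let $K_j$ be the $j$th marginal of $K$, with primitive $\bar K_j$ and Fourier transform $\hat K_j(s)=\int K_j(x)\cos sx\,dx$. By (\ref{W}), $|\Upsilon_h|\le Ch$, and for each $x\in\Omega$ we have $\Upsilon_h(x)/h\to\sum_j\nu_j\prod_{i\ne j}(1-x_i)$, where
$$\nu_j=\int\bar K_j(1-\bar K_j)=\frac12\iint|x-y|K_j(x)K_j(y)\,dx\,dy=\int_0^\infty\frac{1-\hat K_j(s)^2}{\pi s^2}\,ds .$$
So, if $f=gf_0$ and $g\to1$ uniformly, dominated convergence and (\ref{trace}) give $P\Upsilon_h=h(\nu+o(1))$ with $\nu=\sum_j\nu_j\tau_j$.

Now fix $j$, $s>0$, and a smooth $u$ with compact support in $\Omega$ and $\int u^2f_0<1$. Put
$$u_h=\sqrt2\cos(st/h)\,u,\qquad f_\pm=\Big\{1\pm\sqrt L\,(h/s)^m\Big(u_h-\int u_hf_0\Big)\Big\}f_0 .$$
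These densities belong to $\cK_\delta$ for small $h$. Let $\bar u(t;y)=\int_{z\le y}(uf_0)(t;z)\,dz$. Integration by parts and the Riemann--Lebesgue lemma show that the signed measure with density $u_hf_0$ has distribution function $(h/s)\sqrt2\sin(st/h)\,\bar u+o(h)$, uniformly on $\R^d$. For small $h$ the estimator acts on this measure by convolution. As $\bar u$ is uniformly continuous,
$$b_{u_hf_0}=(\hat K_j(s)-1)(h/s)\sqrt2\sin(st/h)\,\bar u+o(h).$$
Also $\int u_hf_0\to0$ and $\sup|b_{f_0}|=O(h)$. By linearity,
$$\max_\pm\|b_{f_\pm}\|^2\ge Lh^{2m+2}\big\{(1-\hat K_j(s))^2s^{-2m-2}\|\bar u\|^2+o(1)\big\}.$$
The map $u\mapsto\bar u$, from $L^2(f_0\,dx)$ to $L^2(Q)$, acts on the section at $t$ by an operator $V_t$ with $V_tV_t^*=T_{j,t}$. Since smooth functions with compact support in $\Omega$ are dense, the supremum of $\|\bar u\|^2$ over the admissible $u$ is $\Lambda_j$. Define $a\in\,]0,\infty]$ by
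$$a^{2m+2}=\max_j\,\sup_{s>0}\,\Lambda_j(1-\hat K_j(s))^2s^{-2m-2}.$$
For every $a'\in\,]0,a[$ and large $n$, (\ref{kgain}) gives
$$\inf_{f\in\cK_\delta}\G_n(\tilde F_{nh};f)\le\frac hn(\nu+o(1))-L(a'h)^{2m+2}+n^{-3/2}.$$
Maximise over $h$ as in (\ref{hopt}), and note that $1/q<3/2$. The upper limit in the theorem is then at most $\{q\nu_+/(a'c_mZ)\}^{1/q}\,\Gamma$. If $a=\infty$, this bound tends to zero as $a'\to\infty$. If $a<\infty$, the definition of $a$ gives $1-\hat K_j(s)^2\le\varphi_{as}(\Lambda_j)/\Lambda_j$, and (\ref{ints}) yields $\nu_j\le ac_m\Lambda_j^{q-1}/q$. Hence $q\nu\le ac_mZ_0$, and the stated bound follows as $a'\uparrow a$.

Finally, $\lambda\Lambda_j^{q-1}\le\lambda^q$ for $0\le\lambda\le\Lambda_j$, with equality only at the endpoints. The operator $V_t$ is injective, because a signed measure is determined by its distribution function. So, if $d\ge2$ and the section of $\Omega$ at $t$ is not empty, the compact operator $T_{j,t}$ has infinite rank, and it has eigenvalues in $]0,\Lambda_j[$. Therefore $Z_0<Z$. \hfill$\blacksquare$

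\begin{thebibliography}{99}

\bibitem[Efromovich(2001)]{Efr} Efromovich, S. (2001). Second order efficient estimating a smooth distribution function and its applications. \textit{Methodol. Comput. Appl. Probab.}, 3, 179--198.

\bibitem[Efromovich and Pinsker(1984)]{EfrP} Efromovich, S. and Pinsker, M.S. (1984). Learning algorithm for nonparametric filtering. \textit{Autom. Remote Control}, 45, 1434--1440.

\bibitem[Efron and Morris(1972)]{EfrM} Efron, B. and Morris, C. (1972). Empirical Bayes on vector observations: an extension of Stein's method. \textit{Biometrika}, 59, 335--347.

\bibitem[Gill and Levit(1995)]{GilL} Gill, R.D. and Levit, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \textit{Bernoulli}, 1, 59--79.

\bibitem[Golubev and Levit(1996)]{GolL} Golubev, G.K. and Levit, B.Y. (1996). On the second order minimax estimation of distribution functions. \textit{Math. Methods Statist.}, 5, 1--31.

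\bibitem[Jin and Shao(1999)]{JinS} Jin, Z. and Shao, Y. (1999). On kernel estimation of a multivariate distribution function. \textit{Statist. Probab. Lett.}, 41, 163--168.

\bibitem[Jones(1990)]{Jon} Jones, M.C. (1990). The performance of kernel density functions in kernel distribution function estimation. \textit{Statist. Probab. Lett.}, 9, 129--132.

\bibitem[Liu and Yang(2008)]{LiuY} Liu, R. and Yang, L. (2008). Kernel estimation of multivariate cumulative distribution function. \textit{J. Nonparametr. Stat.}, 20, 661--677.

\bibitem[Lyu et al.(2026)]{LyuOF} Lyu, G., Ouimet, F. and Feng, C. (2026). Asymptotic properties of the multivariate Sz\'asz--Mirakyan estimator for cumulative distribution functions on the nonnegative orthant. arXiv:2601.18178.

\bibitem[Matsuda(2024)]{Mat} Matsuda, T. (2024). Adapting to general quadratic loss via singular value shrinkage. \textit{IEEE Trans. Inform. Theory}, 70.

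\bibitem[Moriyama(2017)]{Mor} Moriyama, T. (2017). A new method of joint nonparametric estimation of probability density and its support. arXiv:1704.08015.

\bibitem[Nadaraya(1964)]{Nad} Nadaraya, E.A. (1964). Some new estimates for distribution functions. \textit{Theory Probab. Appl.}, 9, 497--500.

\bibitem[Pinsker(1980)]{Pin} Pinsker, M.S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. \textit{Probl. Inf. Transm.}, 16, 120--133.

\bibitem[Talagrand(1996)]{Tal} Talagrand, M. (1996). New concentration inequalities in product spaces. \textit{Invent. Math.}, 126, 505--563.

\bibitem[Tenreiro(2013)]{Ten13} Tenreiro, C. (2013). Boundary kernels for distribution function estimation. \textit{REVSTAT}, 11, 169--190.

\bibitem[Tenreiro(2015)]{Ten15} Tenreiro, C. (2015). A note on boundary kernels for distribution function estimation. arXiv:1501.04206.

\end{thebibliography}

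\end{document}
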